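# Black-Box Reductions Achieve Near-Optimal Query Complexity for Zeroth-Order Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) algorithms for non-convex problems are often built by a black-box reduction. To find an $\epsilon$-stationary point of an $L$-smooth, $\sigma$-strongly non-convex (weakly convex) function with initial gap $\Delta$, one calls a strongly convex solver about $T=\sigma\Delta/\epsilon^2$ times. The subproblems are closely related, so a better algorithm might share queries among them. We prove that in a wide range of parameters this saves only logarithmic factors. Every randomized algorithm in dimension $d$ needs
$$\tilde\Omega\big(d\min\{\sqrt{L/\sigma},\,d^{2/3}\}\,T\big)$$
exact function values. The function query complexity is therefore $\tilde\Theta(d\sqrt{L\sigma}\,\Delta/\epsilon^2)$ whenever $L/\sigma\le d^{4/3}$. For gradients and all stronger local oracles, we show that the complexity is $\tilde\Theta(\min\{\sqrt{L/\sigma},d\}\,T)$ for every $L/\sigma$. Both results hold when $d$ is only polylogarithmic in $T$. The ZO bound rests on a lower bound for solving many linear systems with one unknown matrix.

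**Keywords:** Zeroth order optimization, black-box reduction, lower bounds, weak convexity, linear systems

## 1. Introduction

In black-box attacks, simulation and policy search, an objective can be evaluated but not differentiated. An algorithm is then judged by its *function query complexity*, the number of values it requests before reaching a given accuracy.

For smooth non-convex objectives, Nesterov and Spokoiny (2017) obtained the complexity $\mathcal O(dL\Delta/\epsilon^2)$. Gu et al. (2021) exploited a bound $\sigma\le L$ on the negative curvature. Their reduction *AdaptRdct-NC* adds a quadratic to the objective, passes the result to a strongly convex ZO solver, and repeats for about $T=\sigma\Delta/\epsilon^2$ stages. Write $\kappa=L/\sigma$. With an accelerated solver applied to a single objective, the total cost is $\tilde{\mathcal O}(d\sqrt\kappa\,T)$.

Gu et al. were motivated by the question of how far ZO complexities can be lowered. The factors $d\sqrt\kappa$ (for $\kappa\le d^2$) and $T$ are now known to be necessary separately, but this does not make their product necessary. All subproblems are linear perturbations of one convex function. If that function is a hard quadratic, an algorithm can learn its Hessian once and reuse it. Nor can a hard instance simply install a new Hessian at every stage, because changing large positive curvature quickly creates large negative curvature. Sharing does help for finite sums, where SPIDER (Fang et al., 2018) spends less than one full gradient per stage.

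In this paper we prove the product lower bound for a single objective. Table 1 gives the comparison.

**Contributions.**

1. We show that the black-box reduction has optimal function query complexity, up to logarithms, for $1\le\kappa\le d^{4/3}$ (Theorem 3). The bound covers all randomized algorithms, with exact values and unrestricted query points.
2. We show that the reduction is optimal up to logarithms for every $\kappa$ and every local oracle that supplies gradients (Theorem 4).
3. As a by-product, we show that many linear systems with a common matrix can be essentially as expensive as solving each one separately (Theorem 2).

Table 1: Query complexities for $\sigma$-strongly non-convex problems. The tilde hides logarithmic factors.

| Oracle | Source | Bound | Scope |
|---|---|---|---|
| Values | Gu et al. (2021) | $\tilde{\mathcal O}(d\sqrt\kappa\,T)$ | |
| Values | Dorn et al. (2026) | $\Omega(d\min\{\sqrt\kappa,d\})$ | one strongly convex problem |
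| Values | Xia and Yuan (2026) | $\Omega(dT)$ | $\kappa=1$, $d\gtrsim T\log T$ |
| Values | **Theorem 3** | $\tilde\Omega(d\min\{\sqrt\kappa,d^{2/3}\}T)$ | $d\ge\operatorname{polylog}T$ |
| Gradients | Zhou and Gu (2019) | $\Omega(\sqrt\kappa\,T)$ | span methods, $d\gtrsim\sqrt\kappa\,T$ |
| Gradients | Zhou et al. (2026) | $\Omega(T)$ | $\kappa=1$, $d\ge7$ |
| Any local | **Theorem 4** | $\tilde\Omega(\min\{\sqrt\kappa,d\}T)$ | $d\ge\operatorname{polylog}T$ |

## 2. Related Work

**Black-Box Reduction Techniques:** Allen-Zhu and Hazan (2016) gave reductions among convex classes. Carmon et al. (2018) combined proximal steps with acceleration for weakly convex functions, and Hinder (2018) brought cutting planes to non-convex problems. Gu et al. (2021) developed reductions for ZO solvers.

**Lower Bounds for Stationary Points:** Carmon et al. (2020) introduced chains in which each hidden coordinate unlocks the next. Our framework uses that mechanism recursively. Zhou and Gu (2019) treated smooth weakly convex functions, and Li and Pan (2026) treated nonsmooth ones, both in dimension polynomial in $T$. Zhou et al. (2026) and Ou and Paudice (2027) obtained the exponent $\epsilon^{-2}$ in constant dimension. We use polylogarithmic dimension so that each link of the chain can carry an expensive convex problem.

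**Zeroth-Order Optimization:** Exact-value lower bounds for one convex problem were proved by Kerger (2026), Zhang et al. (2026), Wu et al. (2026) and Dorn et al. (2026). The last of these settles a single quadratic. Our use of the small eigenvalues of Wishart matrices follows Braverman et al. (2020). Arguments about the volume of the set of consistent instances appear in Kerger (2026). The smoothed maximum used for Theorem 4 descends from Guzmán and Nemirovski (2015).

## 3. Preliminaries

We study $\min_{x\in\mathbb R^d}f(x)$, and $\|\cdot\|$ denotes the Euclidean norm.

**Definition 1** *A function $f$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz. It is $\sigma$-strongly non-convex if $f+\frac\sigma2\|\cdot\|^2$ is convex. A point $x$ is $\epsilon$-stationary if $\|\nabla f(x)\|\le\epsilon$.*

Throughout,
$$\kappa=L/\sigma,\qquad T=\sigma\Delta/\epsilon^2,\qquad \ell=\log(2+dT).$$
The letters $c,C$ and the constants in $\mathcal O(\cdot)$ are absolute.

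### 3.1 Assumptions

**A 1** *$f$ is $L$-smooth and $\sigma$-strongly non-convex with $0<\sigma\le L$, and $f(0)-\inf f\le\Delta$.*

**A 2** *$\min\{d,T\}\ge C\ell^6$ for a sufficiently large $C$.*

### 3.2 Oracles

The *value oracle* returns $f(x)$ exactly. A *local oracle* returns any information determined by $f$ on arbitrarily small neighborhoods of $x$. The *query complexity* is the least $Q$ such that some measurable randomized algorithm, using at most $Q$ queries, returns an $\epsilon$-stationary point with probability at least $2/3$ for every $f$ satisfying A1.

## 4. A Framework for Chaining Convex Problems

A reduction turns one non-convex problem into many convex ones. Our framework goes in the opposite direction.

Fix smooth nonincreasing functions $\chi,\Psi,\Phi:\mathbb R\to[0,1]$, all equal to $1$ on $(-\infty,1/100]$, with these properties:

- $\chi=1$ on $(-\infty,1/10]$ and $\chi=0$ on $[1/5,\infty)$.
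- $\Psi'\le-c$ on $[1/10,1/5]$ and $\Psi=0$ on $[1/4,\infty)$.
- $\Phi'\le-c$ on $[1/40,3]$ and $\Phi=0$ on $[4,\infty)$.

Let $\psi(u)$ equal $0$ for $u\le0$, $u^2/2$ on $[0,1]$, and $u-1/2$ for $u\ge1$. A *key* is an independent uniform unit vector in $\mathbb R^{d_0}$, where $d_0=\lceil C\ell\rceil$.

**Definition 2 (Tasks)** *A task $(\Pi,\Gamma,V)$ consists of a reward function $\Pi\in[0,V]$ and a flag function $\Gamma\in[0,1]$. The trivial task is $(0,1,0)$. To compose task 1 with task 2 at scale $R$, take a new variable $\xi\in\mathbb R^{d_0}$ and a key $w$. With $r=\|\xi/R-w\|$, set*
$$\begin{aligned}
\Pi&=(1-\chi(r))\big(\Pi_1+R\Phi(r)\Gamma_1\big)+\chi(r)\big(V_1+R+\Pi_2\big)+R\Psi(r),\\
\Gamma&=\chi(r)\Gamma_2,\qquad V=V_1+V_2+2R.
\end{aligned}\tag{1}$$
*A point hits the key if $r\le1/4$.*

Raising the first flag reveals the key, and moving to the key replaces the first task by the second.

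Start with $S$ tasks $(\Pi_t,\Gamma_t,\mathcal O(1))$, called *leaves*, in common variables $(x,y)$. Split them into $J=S/s$ consecutive *groups* of size $s$, where $S$ and $s$ are powers of two. Let $j(t)$ be the group of leaf $t$. Build a binary tree as follows.

1. At level $0$, compose each leaf with the trivial task at scale $1$.
2. At level $l\ge1$, compose consecutive pairs of level-$(l-1)$ tasks, and then compose each result with the trivial task. Both steps use scale $R_l=(3/2)^l$.
3. On completing level $\log_2s$, add a *bonus* $U_j(y)\in[0,\mathcal O(s)]$ to the reward of group $j$, and increase its $V$ accordingly.

All compositions made in the same step share one variable $\xi$, but their keys are independent. The collection $\zeta$ of these variables therefore has dimension $\mathcal O(d_0\log 2S)$. Each key is *owned* by the last leaf of its first operand.

Let $(\Pi,\Gamma,V)$ be the final task, and let $W(\zeta)$ be the sum of $R\psi(\|\xi\|/R-1)$ over the blocks $\xi$ of $\zeta$. Our hard functions have the form
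$$F(x,y,\zeta)=E(x,y)+W(\zeta)-\Pi(x,y,\zeta),\tag{2}$$
where $E$ carries the large curvature.

**Theorem 1** *The final task has the following properties.*

*(a) $V=\mathcal O(S)$. Suppose that at some point the first two derivatives of all $\Pi_t,\Gamma_t,U_j$ are $\mathcal O(1)$ in some inner-product norm on $(x,y)$. Then the Hessian of $\Pi$ is $\mathcal O(1)$ there, using that norm on $(x,y)$ and the standard norm on $\zeta$.*

*(b) For fixed $\zeta$,*
$$\Pi=\text{const}+\sum_t\alpha_t\big(\Pi_t+\beta_t\Gamma_t+U_{j(t)}\big),$$
*where $\alpha$ is a probability vector and $\beta_t\in[0,1]$.*

*(c) There is a constant $c_0>0$ such that, if $\|\nabla_\zeta F\|\le c_0$ and $\Gamma<1$ at a point, then $\alpha_t=1$ for a leaf $t$ with $\Gamma_t<1$ at that point.*

*(d) Suppose a point hits no key owned by leaves $t,\dots,S$, and $\Gamma_t$ vanishes near it. Then near that point $\Gamma=0$, and $\Pi$ is determined by leaves $1,\dots,t-1$, the keys they own, $\Pi_t$, and $U_1,\dots,U_{j(t)}$.*

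The proof is in Appendix A.

## 5. Applications of the Framework

### 5.1 Many Linear Systems with One Matrix

A *batch* with parameters $(d_1,\nu,s)$ consists of a symmetric $d_1\times d_1$ matrix $0\preceq A\preceq9I$ and vectors $b_1,\dots,b_s$ with $b_t^\top H^{-1}b_t\le1$, where $H=I+\nu A$. Put
$$P_t(x)=\tfrac12x^\top Hx-\langle b_t,x\rangle,$$
and let $\gamma_t$ be $\min P_t$ rounded up to a multiple of $1/16$.

A solver receives all the pairs $(b_t,\gamma_t)$ and may adaptively measure arbitrary linear functionals of $A$. It *solves the batch* if it returns points with $P_t(x_t)\le\gamma_t+1/16$ for every $t$.

**Theorem 2** *Let $\nu\ge C\ell^4$, let $s\ge C\ell^2$ be a power of two, and put $k=\lfloor s\sqrt\nu/30\rfloor$. Let $d_1\le d$ be a positive multiple of $k$. There is a distribution on batches such that every solver making at most $d_1k/(C\ell^2)$ measurements succeeds with probability at most $\exp(-s^2/(C\ell^2))$.*

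The budget is $\tilde\Omega(s\cdot d_1\sqrt\nu)$, the cost of $s$ separate accelerated solves. The proof shows that a faster solver would produce a preconditioner that a volume argument rules out.

### 5.2 Function Values

We give each group one batch and each leaf one linear system. Moving $y$ a distance of order $\nu^{1/4}$ replaces the matrix while creating only $\mathcal O(1)$ negative curvature. We therefore keep each matrix for $s\gtrsim\nu^{1/4}$ stages. Theorem 2 needs $s\sqrt\nu\lesssim d$, and together these conditions give the threshold $d^{4/3}$.

**Theorem 3** *Under A2, the function query complexity of the class A1 is at least*
$$\frac{c}{\ell^{8}}\;d\,\min\big\{\sqrt{L/\sigma},\,d^{2/3}\big\}\,\frac{\sigma\Delta}{\epsilon^2}.$$

**Remark 1** The same bound holds if a query also returns one directional derivative, since that requires only one more linear measurement of $A$. In particular, it covers coordinate descent methods.

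### 5.3 Derivative Oracles

For stronger oracles we use leaves that can be replaced at every stage, so the threshold disappears.

**Theorem 4** *Under A2, the query complexity of the class A1 for any local oracle is at least*
$$\frac{c}{\ell^{5}}\,\min\big\{\sqrt{L/\sigma},\,d\big\}\,\frac{\sigma\Delta}{\epsilon^2}.$$

### 5.4 Optimality of the Reduction

**Corollary 1** *Suppose A2 holds. Up to powers of $\log(d\kappa T)$, the query complexity is*

- *$d\sqrt{L\sigma}\,\Delta/\epsilon^2$ for the value oracle, if $L/\sigma\le d^{4/3}$;*
- *$\min\{\sqrt{L\sigma},d\sigma\}\,\Delta/\epsilon^2$ for every local oracle that returns at least values and gradients.*

*The black-box reduction attains both rates.*

## 6. Conclusion

We proved that the cost of the black-box reduction, the number of stages times the cost of a convex solve, is necessary up to logarithms. This holds for derivative oracles at every condition number, and for function values up to $L/\sigma=d^{4/3}$.

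Two cases are not settled. For function values with $\kappa>d^{4/3}$, the cost per stage lies between $\tilde\Omega(d^{5/3})$ and $\tilde{\mathcal O}(d\min\{\sqrt\kappa,d\})$. For sums of $n$ components, our bounds apply by taking identical components, but they do not capture the factor $\sqrt n$ in the ZO-Varag rate of Gu et al. (2021).

## Appendix

Appendix A proves Theorem 1 and a lemma that adds up the costs of the groups. Appendices B, C and D prove Theorems 2, 3 and 4. Appendix E proves Corollary 1.

## Appendix A. Proof of the Framework

**Proof of Theorem 1.** (a) The flag of a first operand at scale $R$ is either a leaf flag, with $R=1$, or a product of at most two bumps of scale at least $2R/3$. Hence $R\Phi\Gamma_1$ and $R\Psi$ have gradient $\mathcal O(1)$ and Hessian $\mathcal O(1/R)$.

Let $V_l,g_l,h_l$ bound the values, gradients and Hessians of the level-$l$ rewards. Differentiating (1) gives
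$$V_l\le2V_{l-1}+4R_l,\qquad g_l\le g_{l-1}+\mathcal O\Big(\frac{V_l}{R_l}\Big),\qquad h_l\le h_{l-1}+\mathcal O\Big(\frac{g_l}{R_l}+\frac{V_l}{R_l^2}\Big).$$
The bonuses add $\mathcal O(2^l)$, $\mathcal O(1)$ and $\mathcal O(1)$ respectively, at one level only. Thus $V_l=\mathcal O(2^l)$ and $g_l=\mathcal O((4/3)^l)$. The increments of $h_l$ are $\mathcal O((8/9)^l)$, which is summable.

(b) This follows by induction from (1), because all flags other than leaf flags depend only on $\zeta$.

(c) We descend from the root, freezing each block after visiting it. We maintain two properties. The current task $(\Pi',\Gamma')$ has $\Gamma'<1$. As a function of the unfrozen blocks, the total reward equals $\Pi'+\beta\Gamma'+\text{const}$ for some $\beta\ge0$.

At the current composition, move $\xi$ toward $Rw$ at unit speed. Since $V_1+R+\Pi_2\ge\Pi_1+R\Phi\Gamma_1$, the terms containing $\chi'$ do not increase $F$. The block of $W$ is convex, nonnegative and zero at $Rw$. For $r>0$, the derivative of $F$ is therefore at most
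$$(1-\chi(r))\Phi'(r)\Gamma_1+\Psi'(r)-\psi(\|\xi\|/R-1)/r.$$
Each term is nonpositive, and the last is at most $-1/6$ when $r>3$. For small $c_0$, only two cases remain.

- If $r<1/10$, then $\Gamma_2=\Gamma'<1$, and we pass to the second operand.
- If $1/5<r\le3$, then $\Gamma_1<1$, and we pass to the first operand with $\beta=R\Phi(r)$.

The descent cannot end at a trivial task, whose flag is $1$. It ends at a leaf, and that leaf has weight one.

(d) Use induction along the path from leaf $t$ to the root. If $t$ lies in the first operand, the key is not hit and $\Gamma_1=0$ locally, so $\Pi=\Pi_1$ and $\Gamma=0$. If $t$ lies in the second operand, the key and the first operand involve only earlier leaves, and $\Gamma=\chi\Gamma_2=0$. ■

In both applications, each group $j$ has independent random data, an *address key* $w_j$, and its own terms in $E$. Each leaf has a closed set $Z_t$, determined by the data of its group, such that $\Gamma_t=0$ for $x\notin Z_t$.

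Define a *lazy oracle* with a counter $t$, initially $1$. On a query, it increments $t$ as long as $x\in Z_t$, and it stops if $t$ passes $S$. Otherwise it answers for (2) with two changes: it uses the expression for $\Pi$ from Theorem 1(d), and it deletes from $E$ the terms of all groups after $j(t)$. The *duration* of a group counts the queries from the one that enters it through the one that leaves it.

**Lemma 1** *Let $\dim x\le d/2$ and $\dim y\le d_0$. Let $S$ be the largest power of two at most $c_1T\min\{1,\kappa/\nu\}$, where $c_1$ is a small constant. Suppose A2 and the following hold, with $1\le q\le d^2$ and a constant $\epsilon_0>0$.*

1. *With probability at least $0.95$: $F$ is $\mathcal O(1)$-strongly non-convex and $\mathcal O(\nu)$-smooth, $F(0)-\inf F=\mathcal O(S)$, and $\Gamma=1$ at every $\epsilon_0$-stationary point.*
2. *Fix $(x,y)$ and groups $1,\dots,j$. With probability at least $1-e^{-4\ell}$ over the later groups, deleting their terms does not change $E$ near $(x,y)$.*
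3. *For any algorithm run against the lazy oracle, each group is completed with duration at most $q$ with probability at most $1/(10J)$.*

*Then the query complexity is at least $Jq$.*

**Proof** Count the output as a query, and suppose there are at most $Jq\le e^{2\ell}$ queries in total.

Condition on the lazy history and the updated counter $t$. The keys owned by leaves $t,\dots,S$ and the groups after $j(t)$ have not been used, so they retain their prior distribution. A fixed point hits a key with probability at most $e^{-cd_0}$. By Theorem 1(d), condition 2 and a union bound, with probability at least $0.9$ every lazy answer is the true answer and $\Gamma=0$ at every answered query.

By condition 3, the counter passes $S$ with probability at most $0.1$. So with probability at least $0.75$, $F$ has the properties in condition 1 and the output is not $\epsilon_0$-stationary.

Finally, put $f(\cdot)=aF(\cdot/b)$, where $a/b=\epsilon/\epsilon_0$ and $a/b^2=c\min\{\sigma,L/\nu\}$. Then $f$ is $L$-smooth and $\sigma$-strongly non-convex, and its gap is $\mathcal O(aS)\le\Delta$. Its dimension is at most $d/2+\mathcal O(\ell^2)\le d$, and we pad it with unused coordinates. ■

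## Appendix B. Proof of the Linear Systems Bound

Let $N=d_1/k$ and $A=\operatorname{diag}(A_1,\dots,A_N)$, where $A_i=G_iG_i^\top/k$ and the $G_i$ are independent $k\times(k+1)$ standard Gaussian matrices. The matrix $A$ lies in a vector space of dimension $D=Nk(k+1)/2$. Its density is proportional to $e^{-k\operatorname{tr}A/2}\,\mathbf 1\{A\succeq0\}$.

We use two standard facts about an $a\times b$ standard Gaussian matrix $G$ with $a\le b$.

- Its singular values lie within $\sqrt a+u$ of $\sqrt b$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001).
- If $b>a+1$, then $\mathbb E\operatorname{tr}(GG^\top)^{-1}=a/(b-a-1)$ (Muirhead, 1982).

**Lemma 2** *Suppose a procedure makes at most $D/2-1$ adaptive linear measurements of $A$ and outputs a matrix $M$. For $0<\theta\le1$,*
$$\Pr[\theta M\preceq A\preceq M]\le e^{-\theta D/4}.$$

**Proof** Fix the internal randomness and also reveal $\operatorname{tr}A$. By induction on the measurements, the conditional law of $A$ is uniform on the compact convex set $\mathcal S$ of consistent positive semidefinite matrices. Almost surely, $\dim\mathcal S\ge D/2$.

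Let $\mathcal G=\{A\in\mathcal S:\theta M\preceq A\preceq M\}$. If it is nonempty, fix $A_0\in\mathcal G$. For every $A\in\mathcal G$,
$$A+\theta(A-A_0)\succeq\theta M+\theta A-\theta M\succeq0.$$
This matrix also satisfies all the measurements. So the dilation of $\mathcal G$ about $A_0$ by the factor $1+\theta$ lies in $\mathcal S$. The relative volume of $\mathcal G$ is thus at most $(1+\theta)^{-D/2}\le e^{-\theta D/4}$. ■

Let $\Omega$ be an independent $d_1\times s$ standard Gaussian matrix, with $k\times s$ blocks $\Omega_i$. Let $\mathcal V_i$ be the span of the eigenvectors of $A_i$ with eigenvalue at most $4/\nu$. Call block $i$ *good* if:

- $I/(16k^2)\preceq A_i\preceq9I$ and $\|\Omega_i\|\le3\sqrt k$;
- every $v\in\mathcal V_i$ is the projection onto $\mathcal V_i$ of some $\Omega_iu$ with $\|u\|\le\|v\|$.

**Lemma 3** *The blocks are good independently, each with probability at least $1/2$.*

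**Proof** Translating the density by $uI$ shows that $\Pr[A_i\succeq uI]=e^{-k^2u/2}$. This exceeds $0.96$ at $u=1/(16k^2)$.

Delete $s/4$ rows and the corresponding columns from $A_i$. The inverse of the remaining matrix has expected trace at most $4k^2/s$. If $\dim\mathcal V_i>s/2$, eigenvalue interlacing makes that trace at least $(s/4)(\nu/4)$. By Markov's inequality, this has probability at most $64k^2/(s^2\nu)<0.1$.

When $\dim\mathcal V_i\le s/2$, the projection of $\Omega_i$ onto $\mathcal V_i$ is a Gaussian matrix with at most $s/2$ rows and $s$ columns. The singular value bound gives all the remaining conditions except with probability $0.1$, since $s$ is large. ■

The next lemma uses randomized subspace iteration, as in Halko et al. (2011), followed by deflation. Choose $p=\mathcal O(\ell)$ with $4\sqrt k(2/5)^p\le1/(4k)$.

**Lemma 4** *Suppose all blocks are good and $\|Y-H^{-p}\Omega\|\le5^{-p}$. From $Y$ and $AY$ one can compute $M$ with $A\preceq M\preceq19\nu A$.*

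**Proof** Work in one block and drop its index. Let $X$ be the column space of that block of $Y$.

Let $v$ be a unit vector spanned by eigenvectors of $A$ with eigenvalue at most $1/\nu$. Then $\|H^pv\|\le2^p$. Choose $u$ with $\|u\|\le2^p$ such that $\Omega u$ projects onto $\mathcal V$ as $H^pv$. Since $H\succeq5I$ on $\mathcal V^\perp$,
$$\operatorname{dist}(v,X)\le\|Yu-v\|\le(3\sqrt k+1)(2/5)^p\le1/(4k).$$
Now split an arbitrary vector as $v=v_-+v_+$ at the eigenvalue $1/\nu$. Using $A\succeq I/(16k^2)$,
$$\operatorname{dist}(v,X)^2\le\frac{2\|v_-\|^2}{16k^2}+2\|v_+\|^2\le2\nu\,v^\top Av.$$
Define $M$ by the quadratic form
$$v^\top Mv=\max_{u\in X}\big(2u^\top Av-u^\top Au\big)+9\operatorname{dist}(v,X)^2.$$
It depends only on $Y$ and $AY$. The maximum equals $v^\top Av-\min_{u\in X}(v-u)^\top A(v-u)$. Since $0\preceq A\preceq9I$, we obtain $A\preceq M\preceq(1+18\nu)A$. ■

**Proof of Theorem 2.** Suppose that for every distribution on batches, some solver succeeds with probability greater than $\pi$ using $q\le d_1k/(C\ell^2)$ measurements. By averaging, these solvers may be taken deterministic. We use them to compute $Y$.

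*Refinement.* A solution of a batch satisfies $P_t(x_t)-\min P_t\le1/8$, that is, $\|x_t-H^{-1}b_t\|_H\le1/2$. Suppose $x$ approximates $H^{-1}z$ with error at most $\tau$ in the $H$-norm. Then $b=(z-Hx)/\tau$ is an admissible right-hand side, and computing it takes $d_1$ measurements. Adding $\tau$ times its returned solution to $x$ reduces the error to $\tau/2$.

One batch therefore halves the errors of $s$ systems at once. Starting from $x=0$, a total of $\mathcal O(\ell)$ batches applies $H^{-1}$ to $s$ columns of norm $\mathcal O(\sqrt{d_1})$, with error at most $5^{-p}/(p\sqrt s)$ in each. We do this $p$ times, starting from $\Omega$. Since $\|H^{-1}\|\le1$, the errors add. If all blocks are good and all rounds succeed, $K=\mathcal O(\ell^2)$ rounds produce $Y$ as in Lemma 4.

*Choice of solvers.* Condition on all blocks being good and all previous rounds succeeding. The next batch, with its correct thresholds, then has a definite distribution, and we use a solver for that distribution. With these choices, all blocks are good and all rounds succeed with probability at least $2^{-N}\pi^K$.

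*Thresholds.* The procedure does not know the $\gamma_t$. Each has only nine possible values, since $\min P_t\in[-1/2,0]$. We guess all of them independently, which multiplies the success probability by $9^{-sK}$.

*Counting.* Including the computation of $AY$, we use at most $K(q+sd_1)+sd_1$ measurements. This is at most $D/2-1$, because $D\ge d_1k/2$ and $\nu\ge C\ell^4$. Lemma 2 with $\theta=1/(19\nu)$ now gives
$$2^{-N}\pi^K9^{-sK}\le\exp\big(-D/(76\nu)\big)\le\exp(-cNs^2).$$
Since $s\ge C\ell^2$, this forces $\pi\le\exp(-cs^2/(2K))$. Taking $\pi=\exp(-s^2/(C\ell^2))$ with $C$ large gives a contradiction. ■

## Appendix C. Proof of the Function Value Bound

**Parameters.** For a large constant $C_1$, put
$$\nu=\max\Big\{C_1\ell^4,\ \min\big\{\kappa,\,(d/(C_1\ell^2))^{4/3}\big\}\Big\},\qquad m=\nu^{1/4}.$$
Take $S$ as in Lemma 1. Then $S\ge cT/\ell^4\ge C_1\ell^2$. Let $s$ be the smaller of $S$ and the least power of two at least $\max\{m,C_1\ell^2\}$. By A2, $k=\lfloor s\sqrt\nu/30\rfloor\le d/2$. Choose a multiple $d_1$ of $k$ in $[d/4,d/2]$.

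**Construction.** Give each group an independent batch from Theorem 2, with matrix $H_j$, and assign its $s$ systems to its $s$ leaves. Let $x\in\mathbb R^{d_1}$ and $y\in\mathbb R^{d_0}$. For a large constant $B$, define
$$\rho_j=\sqrt{x^\top H_jx},\qquad r_j=\|y/m-w_j\|,\qquad\varphi(u)=B^2\psi(u/B),$$
$$\omega=4\sqrt\nu\,\psi(\|x\|-B),\qquad\lambda_j=4\sqrt\nu\,(B+1)\big(1-\chi(r_j)\big).$$
Note that $\|x\|\le\rho_j\le4\sqrt\nu\|x\|$ and $|\langle b_t,x\rangle|\le\rho_{j(t)}$. Set
$$E=B\Big[\sum_j\varphi(\rho_j-\omega-\lambda_j)+(B+1)\omega\Big]+m\psi(\|y\|/m-1),\qquad U_j=m\Phi(r_j).$$
For a leaf $t$ of group $j$, set
$$\Pi_t=B\chi(3r_j)\big[B+\langle b_t,x\rangle\chi(\rho_j/B)\big],\qquad\Gamma_t=\chi(3r_j)\,\chi\big(4(P_t(x)-\gamma_t)\big),$$
and let $Z_t=\{x:P_t(x)\le\gamma_t+1/16\}$. Since $\gamma_t\le0$, we have $\rho_j<3$ on $Z_t$.

The bonus is $\mathcal O(s)$ if $s\ge m$. If $s<m$, there is only one group. In that case we omit $y$, the last term of $E$ and the bonus, and we put $r_1\equiv0$. The steps below that concern $y$ are then unnecessary.

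We verify the conditions of Lemma 1.

**Conditions 2 and 3.** We always have $\rho_j-\omega\le4\sqrt\nu(B+1/2)$. Hence the term of group $j$ in $E$ vanishes whenever $r_j\ge1/5$. The bound $e^{-cd_0}$ on hitting a key then gives condition 2.

While the lazy counter is in group $j$, an answer depends on that group's matrix only through the single measurement $x^\top Ax$ and the pairs $(b_t,\gamma_t)$. The same is true of the tests $x\in Z_t$. A batch solver can therefore simulate the run, generating all the keys and the other groups itself. Completing the group solves the batch. Theorem 2 gives condition 3 with $q=\lfloor d_1k/(C\ell^2)\rfloor$.

**Condition 1.** With probability at least $0.95$, the address keys are pairwise at distance at least $1$. Assume this from now on. Near any point, at most one group then has a nonzero term in $E$ or nonzero leaf functions. Since $E,W\ge0$ and both vanish at the origin, $F(0)-\inf F\le V=\mathcal O(S)$. The next two lemmas give the remaining properties.

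**Lemma 5** *$F$ is $\mathcal O(1)$-strongly non-convex and $\mathcal O(\nu)$-smooth.*

**Proof** The map $(\rho,\omega,\lambda)\mapsto\varphi(\rho-\omega-\lambda)+(B+1)\omega$ is convex, nondecreasing in $\rho$ and $\omega$, and $B$-Lipschitz in $\lambda$. The functions $\rho_j$ and $\omega$ are convex, and $\lambda_j$ has Hessian $\mathcal O(\sqrt\nu/m^2)=\mathcal O(1)$. So $E$ is $\mathcal O(1)$-strongly non-convex.

The gradients of $\rho_j,\omega,\lambda_j$ and the Hessian of $\omega$ are $\mathcal O(\sqrt\nu)$. Also $\|\nabla^2\rho_j\|\le16\nu/\rho_j$, while $\varphi'(\rho_j-\omega-\lambda_j)\le\min\{B,\rho_j\}$. So $E$ is $\mathcal O(\nu)$-smooth. The function $W$ is convex and $\mathcal O(1)$-smooth.

It remains to subtract $\Pi$. Let $O_j=\{r_j<1/10,\ \rho_j<B/2\}$. Near a point outside all the $O_j$, no leaf depends on $x$, and $\nabla^2\Pi=\mathcal O(1)$ by Theorem 1(a).

On $O_j$, measure displacements of $x$ in the $H_j$-norm. In this norm, $\langle b_t,x\rangle\chi(\rho_j/B)$ has Hessian at most $C/B$ and $\Gamma_t$ has $x$-Hessian at most $C$, where $C$ does not depend on $B$. On $O_j$ we also have $\nabla_x^2E=BH_j$. By Theorem 1(b), $\nabla_x^2F\succeq(B/2)H_j$ for large $B$.

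Theorem 1(a) bounds the other blocks. For a displacement $u$ of $x$ and $v$ of $(y,\zeta)$,
$$\nabla^2F[(u,v),(u,v)]\ge\tfrac B2\|u\|_{H_j}^2-C\|u\|_{H_j}\|v\|-C\|v\|^2\ge-C'\|v\|^2.$$
The same quadratic form is at most $\mathcal O(\|u\|_{H_j}^2+\|v\|^2)$, which gives the smoothness bound. ■

**Lemma 6** *For a small constant $\epsilon_0$, every $\epsilon_0$-stationary point has $\Gamma=1$.*

**Proof** Suppose $\Gamma<1$. By Theorem 1(b) and (c), with $\zeta$ fixed,
$$F=E-U_j-\Pi_t-\beta\Gamma_t+\text{const}$$
for a leaf $t$ of some group $j$, where $\Gamma_t<1$ at the point. We derive a contradiction in three steps.

*Step 1: the $\varphi$-terms have small $y$-gradient.* Suppose that the term of a group $i$ has nonzero $y$-gradient. Then $1/10<r_i<1/5$, so all leaf functions vanish nearby. Put $a=\varphi'(\rho_i-\omega-\lambda_i)\in(0,B]$. The radial derivative of $F$ in $x$ is
$$B\Big[\frac{a\rho_i}{\|x\|}+4\sqrt\nu\,(B+1-a)\,\psi'(\|x\|-B)\Big]\le\epsilon_0.$$
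This forces $\|x\|\le B+1$, and then $a\rho_i\le2\epsilon_0$. Since $\lambda_i$ is nonnegative and $\mathcal O(1)$-smooth, $\|\nabla\lambda_i\|^2\le C\lambda_i\le C\rho_i$. The $y$-gradient of the term therefore has norm $Ba\|\nabla\lambda_i\|=\mathcal O(\sqrt{\epsilon_0})$.

*Step 2: $r_j<1/40$.* Move $y$ toward $mw_j$ at unit speed. None of $-U_j$, $-\Pi_t$, $-\beta\Gamma_t$ and $m\psi(\|y\|/m-1)$ increases. The first has derivative at most $-c$ when $r_j\in[1/40,3]$, and the last has derivative at most $-1/6$ when $r_j>3$. By Step 1, either case contradicts stationarity.

*Step 3: the system is solved.* Now $\lambda_j=0$ and $\chi(3r_j)=1$. Put $E_0(x)=\varphi(\rho_j-\omega)+(B+1)\omega$. This function is convex, vanishes at $0$, and is at least $\varphi(\rho_j)$. Hence $\langle\nabla E_0,x\rangle\ge\varphi(\rho_j)$.

If $\rho_j\ge B/10$, then $\Gamma_t$ vanishes nearby, and for large $B$,
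$$\langle\nabla_xF,x\rangle\ge B\rho_j\big(B/20-1-\|\chi'\|_\infty\big)\ge\|x\|.$$
This is impossible, so $\rho_j<B/10$. Locally in $x$,
$$F=BP_t-\beta\chi\big(4(P_t-\gamma_t)\big)+\text{const}.$$
Its gradient is $\nabla P_t$ times a factor of at least $B$, so $\|\nabla P_t\|\le\epsilon_0$. Strong convexity gives $P_t-\gamma_t\le\epsilon_0^2/2\le1/40$. Thus $\Gamma_t=1$, a contradiction. ■

**Proof of Theorem 3.** By Lemma 1, the complexity is at least
$$Jq\ge c\,\frac Ss\cdot\frac{d\,s\sqrt\nu}{\ell^2}\ge\frac{c\,T\,d\sqrt\nu}{\ell^6}.$$
The claim follows because $\sqrt\nu\ge c\min\{\sqrt\kappa,d^{2/3}\}/\ell^{4/3}$. ■

## Appendix D. Proof of the Local Oracle Bound

**Construction.** Let $d_1=\lfloor d/2\rfloor$ and $s=1$, so that groups and leaves coincide. For a large constant $C_1$, put
$$k=\Big\lceil\max\big\{C_1\ell,\ \min\{\sqrt\kappa,\,d/(C_1\ell)\}\big\}\Big\rceil,\qquad\nu=k^2\ell.$$
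Then $S\ge cT/\ell^3$. Leaf $j$ has independent vectors $b_{j1},\dots,b_{jk}\sim\mathcal N(0,(k/d_1)I_{d_1})$, with average $u_j$. Put $r_j=\|y-w_j\|$ and define the scores
$$z_0=\psi(\|x\|-5),\qquad z_{ji}=\langle b_{ji},x\rangle+i/k+1-10\big(1-\chi(r_j)\big).$$
Their smoothed maximum is
$$\operatorname{smax}(z)=\max_p\Big\{\langle p,z\rangle-\frac1{2k}\|p\|_{1+1/\ell}^2\Big\},$$
where $p$ ranges over probability vectors. It has three properties.

- It lies between $\max z-1/(2k)$ and $\max z$.
- Its gradient is a probability vector and is $\mathcal O(k\ell)$-Lipschitz from $\ell_\infty$ to $\ell_1$. Indeed, $\frac12\|\cdot\|_{1+1/\ell}^2$ is $(1/\ell)$-strongly convex in its own norm, and that norm is equivalent to $\ell_1$ on $\mathcal O(e^\ell)$ coordinates.
- Scores more than $1/k$ below the maximum can be deleted without changing it locally. This follows from the optimality conditions, since the partial derivatives of the regularizer lie in $[0,1/k]$.

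For a large constant $B$, set
$$E=\operatorname{smax}(z)+B\psi(\|y\|-1),\qquad U_j=B\Phi(r_j),\qquad\Pi_j=0,$$
$$\Gamma_j=\chi(\langle u_j,x\rangle+1)\,\chi(\|x\|/100),\qquad Z_j=\{x:\langle u_j,x\rangle\le-0.8,\ \|x\|\le20\}.$$

**Condition 1.** By Gaussian concentration, with probability at least $0.95$ the address keys are pairwise at distance at least $1$, and for every $j$:

- the matrix with rows $b_{ji}$ has norm at most $2\sqrt k$, and $\|u_j\|\le5/4$;
- $\langle b_{ji},u_j\rangle\ge3/4$ for all $i$, and $|\langle b_{j'i},u_j\rangle|\le1/4$ for all $i$ and $j'\ne j$.

Every score then has gradient $\mathcal O(\sqrt k)$ and Hessian $\mathcal O(1)$. Together with Theorem 1(a), this gives the curvature and gap bounds.

Suppose an $\epsilon_0$-stationary point has $\Gamma<1$, and let $j$ be the leaf from Theorem 1(c). The $y$-gradient of $\operatorname{smax}(z)$ is bounded independently of $B$. Moving $y$ toward $w_j$, as in Step 2 of Lemma 6, shows that $r_j<1/40$.

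For this $y$, all scores are nonpositive at $x^*=-4u_j$. Both factors of $\Gamma_j$ have nonnegative derivative in the direction $x^*-x$. Convexity in $x$ therefore gives
$$\operatorname{smax}(z)\le\epsilon_0\|x-x^*\|\le\epsilon_0(\|x\|+5).$$
On the other hand, $\operatorname{smax}(z)\ge\|x\|-6$, and averaging the scores of leaf $j$ gives $\operatorname{smax}(z)\ge\langle u_j,x\rangle+1$. For small $\epsilon_0$, we get $\|x\|\le7$ and $\langle u_j,x\rangle\le-0.9$. Thus $\Gamma_j=1$, a contradiction.

**Condition 2.** For fixed $x$, we have $\langle b_{ji},x\rangle\le\|x\|$ except with probability $e^{-d_1/(2k)}$. If also $r_j>1/4$, then $z_{ji}\le\|x\|-8<z_0-2$, so the score can be deleted. A union bound gives the condition.

**Condition 3.** Fix everything except the vectors $b_i=b_{ji}$ of leaf $j$. At each query in that leaf, consider $\langle b_i,x\rangle+i/k$ for the vectors not yet revealed. Reveal a maximizer and every vector whose value is within $1/k$ of it. The revealed vectors determine the lazy function near the query.

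A *pattern* lists, for each query, the maximizing index and the other revealed indices. For a fixed pattern, consider the run in which vectors are revealed as the pattern prescribes. In that run, the unrevealed vectors remain independent Gaussians. The true pattern can equal the fixed one only if, at each query, the other listed values fall in the window of length $1/k$ below the listed maximizer.

Given the earlier vectors and the maximizer, these window events are independent. Their probabilities $p_i$ sum to at most $2$, because the $\langle b_i,x\rangle$ are identically distributed and the offsets are spaced $1/k$ apart. Consider the sum over patterns of
$$e^{\text{number revealed}}\cdot\Pr[\text{all window events}].$$
Each query multiplies this sum by at most $ke\prod_i(1+ep_i)\le ke^{1+2e}$. Put $\eta=10^{-4}$ and $q=\lfloor\eta k/(20\ell)\rfloor\ge1$. By Markov's inequality, more than $\eta k$ vectors are revealed in $q$ queries with probability at most $e^{-\eta k/2}$.

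Suppose at most $\eta k$ vectors are revealed and the matrix with rows $b_i$ has norm at most $2\sqrt k$. The norm bound fails with probability $e^{-cd}$. The revealed vectors then contribute a vector of norm at most $2\sqrt\eta=0.02$ to $u_j$. For $x$ to lie in $Z_j$, the unrevealed vectors must contribute at most $-0.4$ to $\langle u_j,x\rangle$.

For a fixed schedule of revelations and $\|x\|\le20$, this contribution is a centered Gaussian of variance at most $400/d_1$. There are at most $(q+1)^k$ schedules. So the leaf is completed within $q$ queries with probability at most
$$e^{-\eta k/2}+e^{-cd}+q(q+1)^ke^{-cd}\le1/(10J).$$

**Proof of Theorem 4.** Lemma 1 gives the bound $Sq\ge cTk/\ell^4\ge cT\min\{\sqrt\kappa,d\}/\ell^5$. ■

## Appendix E. Proof of Corollary 1

The lower bounds are Theorems 3 and 4. We recall the known upper bounds.

Given $x$, the function $P=f+\sigma\|\cdot-x\|^2$ is $\sigma$-strongly convex and $3L$-smooth. Find $x'$ with $\|\nabla P(x')\|\le\epsilon/8$. If $\|x'-x\|\le\epsilon/(4\sigma)$, then $x'$ is $\epsilon$-stationary. Otherwise,
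$$f(x')\le f(x)+\frac{\epsilon^2}{128\sigma}-\frac{\epsilon^2}{16\sigma}.$$
So $\mathcal O(T)$ stages suffice. Each stage takes $\tilde{\mathcal O}(\sqrt\kappa)$ first-order queries with Nesterov's accelerated method, or $\tilde{\mathcal O}(d)$ with the center-of-gravity method. Forward differences approximate a gradient to any prescribed accuracy using $d+1$ exact values, which gives the bound for the value oracle. ■
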